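# The Spectral Gap and the Principal Eigen Map of Elliptic Operators at High Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Dirichlet operators $-\nabla\cdot(a\nabla)$ on a bounded $C^1$ domain in $\mathbb R^n$, $n\ge2$, where $a$ is measurable and symmetric and $k^{-1}I\le a\le kI$. As $k\to\infty$, the smallest possible gap between the first two eigenvalues is shown to be $k^{-(2\kappa_n+o(1))k}$. The best Lipschitz constant of the principal eigenfunction, as a map from $L^\infty$ to $W^{1,2}$, is $k^{(2\kappa_n+o(1))k}$. The number $\kappa_n$ does not depend on the domain and is determined by a Riccati type equation, with $\kappa_2=1$ and $\kappa_n\sim n/4$. The proof rests on finding, for each $k>1$ and each dimension, the largest order to which a positive supersolution can vanish along the axis of a half-space or a convex circular cone. For mixtures of two isotropic materials in a prescribed proportion, the logarithm of the smallest gap is still of order $-k\log k$, and in the plane the constant is $2/\pi$ in place of $\kappa_2$.

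**Keywords:** spectral gap, principal eigen map, high contrast, boundary point lemma, Hardy inequality, $H$-convergence.

**AMS Mathematics Subject Classification.** 35J15, 35P15, 35B27, 49J20.

## 1. Introduction

Let a body occupy a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\ge2$, and let its boundary be kept at zero temperature. If $a$ is the diffusibility matrix, the temperature satisfies
$$y_t+\mathcal L_ay=0\ \text{ in }(0,\infty)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad \mathcal L_a=-\nabla\cdot(a\nabla).$$
Let $\lambda_1(a)<\lambda_2(a)$ be the first two Dirichlet eigenvalues of $\mathcal L_a$, and let $y_a>0$ be the principal eigenfunction, with $\|y_a\|_2=1$. For initial temperature $y_0$ one has
$$\Big\|e^{\lambda_1(a)t}y(t,\cdot)-\Big(\int_\Omega y_0y_a\Big)y_a\Big\|_2\le e^{-(\lambda_2(a)-\lambda_1(a))t}\|y_0\|_2 .$$
Thus the gap $\lambda_2-\lambda_1$ governs how long it takes before the principal eigen-pair describes the temperature.

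Let $\mathscr M[\mu_0,\mu_1]$ be the set of measurable symmetric matrix fields with $\mu_0I\le a\le\mu_1I$, where $0<\mu_0\le\mu_1$. In their study of the optimization of $\lambda_1$, Lou and Yong [17] begin with two estimates that are uniform on this set. The first, taken from Húska, Poláčik and Safonov [14], is
$$\lambda_2(a)-\lambda_1(a)\ge\gamma(\mu_0,\mu_1;\Omega)>0. \tag{1.1}$$
From it they derive the Lipschitz continuity of the principal eigen map [17, Theorem 2.4]: for suitable $p\ge2$ and $q<\infty$,
$$\|y_a-y_b\|_{W^{1,p}(\Omega)}\le C(\mu_0,\mu_1;\Omega)\,\|a-b\|_q. \tag{1.2}$$
We ask how good the constants in (1.1) and (1.2) can be.

After dividing $a$ by $\sqrt{\mu_0\mu_1}$, it is enough to consider
$$\mathscr M_k=\mathscr M[k^{-1},k],\qquad k=\sqrt{\mu_1/\mu_0}.$$
We also consider the two-material designs of [17] with isotropic phases:
$$\mathscr A_k(v)=\big\{k^{-1}I+\chi_O\,(k-k^{-1})I\ \big|\ O\subseteq\Omega\text{ measurable},\ |O|=v|\Omega|\big\},\qquad0<v<1.$$

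**Problem (G).** For $\mathscr A=\mathscr M_k$ or $\mathscr A_k(v)$, find the behavior as $k\to\infty$ of
$$\gamma(\mathscr A)=\inf_{a\in\mathscr A}\big[\lambda_2(a)-\lambda_1(a)\big].$$

**Problem (L).** Find the behavior as $k\to\infty$ of
$$L_k=\sup_{a,b\in\mathscr M_k,\ a\ne b}\frac{\|y_a-y_b\|_{W^{1,2}(\Omega)}}{\|a-b\|_\infty}.$$

By Hölder's inequality, any constant for which (1.2) holds on $\mathscr M_k$ is at least $c(\Omega)L_k$, whatever $p\ge2$ and $q\ge1$ are.

To state the answer, let $\kappa_n$ be the unique $s>0$ for which the solution of
$$z'+(n-2)z\cot\theta=s^2+z^2-\frac{(n-2)^2z^2}{4(s^2+z^2)},\qquad z(0)=0,$$
blows up at $\theta=\pi/2$. We prove that, for every bounded $C^1$ domain,
$$\lim_{k\to\infty}\frac{\log\big(1/\gamma(\mathscr M_k)\big)}{2k\log k}=\lim_{k\to\infty}\frac{\log L_k}{2k\log k}=\kappa_n \tag{1.3}$$
(Theorem 5.1). In terms of the contrast $K=\mu_1/\mu_0$, the best constant in (1.1) is therefore $\mu_0K^{-(\kappa_n+o(1))\sqrt K}$. On a Lipschitz domain, the two quotients in (1.3) stay bounded and their lower limits are at least $\kappa_n$. For $\mathscr A_k(v)$ on a $C^1$ domain, the limit points of the first quotient lie in $[\kappa_n/2,\kappa_n]$, and in the plane the limit is $2/\pi$ (Theorem 6.1).

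The factor $\log k$ comes from the boundary. Heat can be trapped in two poorly conducting pockets of size about $1/k$ placed at $\partial\Omega$. Each dyadic shell around a pocket then damps the eigenfunction by a factor $e^{-ck}$, and the number of shells is of order $\log k$. To obtain the constant, one needs the largest damping that any coefficient can produce. We find it exactly, for every $k>1$, in Theorem 3.1 and Corollary 3.2.

Let us mention some related work. Gilbert, Graham, Scheichl and Sloan [9] obtain a uniform gap for parametric families by compactness. The closest quantitative result we know is that of Borisov and Veselić [5]. It concerns operators with an attractive potential and two negative eigenvalues, and at high contrast its lower bound is doubly exponentially small in a power of the contrast. We are not aware of an earlier determination of the order $k\log k$ in either problem.

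Bombieri and Giusti [4] proved that the interior Harnack constant is at most $e^{Ck}$. In the plane, sharp exponents are accessible through quasiconformal maps [3], and the case $n=2$ of Corollary 3.2 belongs to that theory. Piccinini and Spagnolo [21] found that the best planar Hölder exponents differ for scalar and matrix coefficients, and Theorem 6.1 shows a similar difference for the gap. For cones, see Miller [19] for non-divergence operators and Kondratiev, Liskevich and Moroz [16] for divergence form operators. For $n\ge3$, our extremal matrix has mixed radial-tangential entries, unlike the radial example of Meyers [18]. Guerra [10] used homogeneous coefficients with such entries to produce exponentially small Hölder exponents.

Section 2 constructs the extremal matrix, and Section 3 proves that it is extremal. The gap is bounded from below in Section 4, and the matching examples are built in Section 5. Section 6 treats mixtures of two materials, and Section 7 records what is left open.

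## 2. An Extremal Diffusibility Matrix and Its Properties

Throughout, we write
$$m=n-2,\qquad A=\frac{k+k^{-1}}2,\qquad S=\frac{k-k^{-1}}2,\qquad\mathcal E_a(\phi)=\int a\nabla\phi\cdot\nabla\phi .$$
Note that $A^2-S^2=1$. Let $r=|x|$, let $\theta$ be the angle between $x$ and $e_n$, and let $\Gamma_\omega=\{x\ne0\mid\theta<\omega\}$ for $0<\omega\le\pi/2$. The letters $c,C$ denote positive constants that do not depend on $k$ or on the coefficient.

### 2.1. A Riccati type equation

For $s>0$ and $0\le\delta<1$, put
$$h_{s,\delta}(z)=N-\frac{1-\delta^2}2\,\frac{m^2z^2}{N+\sqrt{N^2+m^2\delta^2z^2}},\qquad N=s(s+m\delta)+z^2 .$$
This function is strictly increasing in $s$, and $N-m^2/4\le h_{s,\delta}\le N$. Consider
$$z'+mz\cot\theta=h_{s,\delta}(z),\qquad z(0)=0. \tag{2.1}$$
In the form
$$z(\theta)=\int_0^\theta\Big(\frac{\sin t}{\sin\theta}\Big)^mh_{s,\delta}(z(t))\,dt,$$
it is solved near $0$ by a contraction. The solution is $C^1$, depends continuously on $(s,\delta)$, satisfies $z'(0)=h_{s,\delta}(0)/(m+1)$, and is positive for $\theta>0$. Let $[0,\Theta(s,\delta))$ be its maximal interval of existence in $[0,\pi)$.

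Let $\lambda_\omega$ be the first Dirichlet eigenvalue of the cap $\Gamma_\omega\cap\partial B_1$, with positive eigenfunction $\Phi_\omega(\theta)$. In particular $\lambda_{\pi/2}=n-1$.

**Lemma 2.1.** *For $0<\omega\le\pi/2$ and $0\le\delta<1$, there is exactly one $s=s(\omega,\delta)>0$ with $\Theta(s,\delta)=\omega$, and it is continuous in $(\omega,\delta)$. For this $s$, one has $h_{s,\delta}>0$ on $[0,\infty)$, and $z(\theta)=(\omega-\theta)^{-1}+O(1)$ as $\theta\to\omega$.*

*Proof.* Write $h=h_{s,\delta}$. The function $\zeta=1/z$ solves
$$\zeta'=-\zeta^2h(1/\zeta)+m\zeta\cot\theta .$$
The right side is smooth across $\zeta=0$, where it equals $-1$. So if $\Theta<\pi$, then $\zeta$ crosses zero at $\Theta$ with slope $-1$. This gives the expansion of $z$, and the continuity of $\Theta$ where $\Theta<\pi$. Since $\Theta$ is lower semicontinuous and at most $\pi$, it is continuous everywhere.

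Let $h<\tilde h$ be two right sides, each of the form $h_{s,\delta}$ or $\lambda_\omega+z^2$. Then $z'(0)<\tilde z'(0)$, and the solutions cannot meet later. Hence $z<\tilde z$ and $\tilde\Theta\le\Theta$. If $\tilde\Theta=\Theta<\pi$, comparison backwards from the common zero would give $\tilde\zeta\ge\zeta$, a contradiction. So the inequality is strict unless both numbers equal $\pi$.

For the right side $\lambda_\omega+z^2$, the solution is $-\Phi_\omega'/\Phi_\omega$, which blows up at $\omega$. Therefore $\Theta>\omega$ if $s(s+m\delta)<\lambda_\omega$, and $\Theta<\omega$ if $s(s+m\delta)>\lambda_\omega+m^2/4$. Existence, uniqueness and continuity of $s(\omega,\delta)$ follow.

Finally, if $h(z_0)\le0$ for some $z_0>0$, the constant $z_0$ is a supersolution of (2.1) on $(0,\pi/2]$. This would prevent blow-up at $\omega$. $\square$

Define
$$\alpha_n(k,\omega)=k\,s(\omega,1/k),\qquad\kappa_n(\omega)=s(\omega,0),\qquad\kappa_n=\kappa_n(\pi/2).$$
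Then $\alpha_n(k,\omega)/k\to\kappa_n(\omega)$ as $k\to\infty$, and $\kappa_n(\omega)\to\kappa_n$ as $\omega\to\pi/2$.

**Proposition 2.2.** *One has $\kappa_n(\omega)>m/4$. Moreover $\alpha_2(k,\omega)=\pi k/(2\omega)$, so that $\kappa_2=1$, and*
$$\sqrt{n-1}<\kappa_n<\frac n2\quad(n\ge3),\qquad\lim_{n\to\infty}\frac{\kappa_n}n=\frac14 .$$

*Proof.* The first claim is the inequality $h_{s,0}(s)>0$. For $n=2$, the solution of (2.1) is $s\tan(s\theta)$.

For $s=s(\omega,\delta)$, the function
$$\Phi(\theta)=\exp\Big(-\int_0^\theta z\Big) \tag{2.2}$$
vanishes linearly at $\omega$ and solves $-\Delta\Phi=(h(z)-z^2)\Phi$ on the cap. Integrating against $\Phi_\omega$ shows that $s(s+m\delta)-\lambda_\omega$ is a weighted average of $N-h$. Hence
$$\lambda_\omega<s(s+m\delta)<\lambda_\omega+m^2/4\qquad(n\ge3). \tag{2.3}$$
This gives the two bounds on $\kappa_n$.

For the limit, fix $t>1/4$ and take $s=tm$, $\delta=0$. Since $N\ge2sz$, we have $h\ge2bN$ with $2b=1-(4t)^{-2}$, and $mz\le N/(2t)$. Choose $\theta_0<\pi/2$ with $\cot\theta_0\le2tb$. Then $z'\ge b(s^2+z^2)$ on $[\theta_0,\pi/2]$, as long as $z$ exists. For large $m$ this forces $\Theta\le\theta_0+\pi/(2bs)<\pi/2$, and so $\kappa_n<tm$. $\square$

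### 2.2. The matrix and two homogeneous solutions

Fix $\omega$ and $k>1$, and let $z$ solve (2.1) with $\delta=1/k$ and $s=s(\omega,\delta)$. Set
$$\alpha=\alpha_n(k,\omega),\qquad\beta=\alpha+m,\qquad\xi=kz,$$
$$P=\sqrt{\alpha^2+\xi^2},\qquad Q=\sqrt{\beta^2+\xi^2},\qquad\rho=P/Q\in[\alpha/\beta,1].$$
Since $P^2Q^2=(\alpha\beta+\xi^2)^2+m^2\xi^2$, equation (2.1) becomes
$$\xi'+m\xi\cot\theta=A(\alpha\beta+\xi^2)-SPQ. \tag{2.4}$$
By Lemma 2.1, the right side is positive at $\xi^2=\alpha\beta$. This says that $\sqrt{\beta/\alpha}+\sqrt{\alpha/\beta}<2A/S$, or equivalently
$$\sqrt{\beta/\alpha}<\frac{A+1}S=\frac{k+1}{k-1}. \tag{2.5}$$

On $\Gamma_\omega$ define $U=r^\alpha f(\theta)$ and $V=r^{-\beta}g(\theta)$, where
$$f'/f=-\xi(A-S\rho),\qquad g'/g=-\xi(A-S/\rho),\qquad f(0)=g(0)=1.$$
Let $E=\nabla\log U$ and $\tilde E=\nabla\log V$. Then
$$r^2\big(|E|^2-\rho^2|\tilde E|^2\big)=P^2-\rho^2Q^2=0 .$$
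Let $\nu$ be the unit vector in the direction of $E-\rho\tilde E$, whose radial component is positive. The reflection $2\nu\nu^{\rm T}-I$ exchanges $E$ and $-\rho\tilde E$. Our matrix is
$$a_*=AI-S(2\nu\nu^{\rm T}-I). \tag{2.6}$$
It has the eigenvalue $k^{-1}$ along $\nu$ and the eigenvalue $k$ on $\nu^\perp$.

In the frame $(e_r,e_\theta)$, the fields $F=a_*E$ and $\tilde F=a_*\tilde E$ are
$$\begin{aligned}F&=AE+S\rho\tilde E=r^{-1}(A\alpha-S\rho\beta,\,-\xi),\\ \tilde F&=A\tilde E+S\rho^{-1}E=r^{-1}(-A\beta+S\alpha/\rho,\,-\xi).\end{aligned} \tag{2.7}$$
In particular, their difference is radial:
$$F-\tilde F=\frac jr\,e_r,\qquad j=A(\alpha+\beta)-S(\rho\beta+\alpha/\rho). \tag{2.8}$$

**Proposition 2.3.** *One has $\mathcal L_{a_*}U=\mathcal L_{a_*}V=0$ in $\Gamma_\omega$, and $U$ vanishes on $\partial\Gamma_\omega$. For $k\ge k_0>1$, with $\Phi$ as in (2.2) and constants depending only on $n,\omega,k_0$,*
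$$c\le\alpha/k\le C,\qquad c\le j\le C,\qquad\Phi\ge c\ \text{ on }[0,\omega/2],$$
$$e^{-Ck}\Phi\le f\le\Phi\le1,\qquad\Phi^2\le fg\le C\Phi^2,\qquad\big|(\log(f/g))'\big|\le Ck .$$

*Proof.* Since $\xi$ is $C^1$ and $\xi(0)=0$, the fields in (2.7) are locally Lipschitz in $\Gamma_\omega$, including on the axis. The divergence of a field $r^{-1}(p(\theta),-\xi)$ is $r^{-2}(mp-\xi'-m\xi\cot\theta)$. Thus
$$\begin{aligned}r^2(\nabla\cdot F+F\cdot E)&=A(\alpha\beta+\xi^2)-S\rho Q^2-\xi'-m\xi\cot\theta,\\ r^2(\nabla\cdot\tilde F+\tilde F\cdot\tilde E)&=A(\alpha\beta+\xi^2)-SP^2/\rho-\xi'-m\xi\cot\theta.\end{aligned}$$
Both expressions vanish by (2.4), so $U$ and $V$ are solutions.

The bounds on $\alpha/k$ and $\Phi$ follow from continuity in $\delta\in[0,1/k_0]$. Since $2\sqrt{\alpha\beta}\le\rho\beta+\alpha/\rho\le\alpha+\beta$, we have
$$\frac{\alpha+\beta}k\le j\le\frac{\alpha+\beta}k+S(\sqrt\beta-\sqrt\alpha)^2\le C.$$
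Finally,
$$\frac{f'}f=-z-\frac{S\xi(Q-P)}Q,\qquad\frac{g'}g=-z+\frac{S\xi(Q-P)}P .$$
Because $0\le Q-P\le m$, the two fractions on the right lie in $[0,Sm]$. The second exceeds the first by $S\xi(Q-P)^2/(PQ)\le Sm^2/(2\alpha)\le C$. Integration gives the remaining claims. $\square$

The matrix with eigenvalue $k^{-1}$ along $e_r$ and $k$ on $e_r^\perp$ has the solution $r^{\alpha_0}\Phi_\omega$, where $\alpha_0(\alpha_0+m)=k^2\lambda_\omega$. By (2.3), $\alpha>\alpha_0$ when $n\ge3$. So the radial example is extremal only in the plane.

## 3. Supersolutions in a Cone

We use the Harnack inequality in the form due to Bombieri and Giusti [4] (see also [10, (1.4)–(1.5)]): if $a\in\mathscr M_k$ and $u\ge0$ solves $\mathcal L_au=0$ in a ball $2B$, then
$$\sup_Bu\le e^{C(n)k}\inf_Bu. \tag{3.1}$$
Iterating (3.1) gives a lower bound $r^{Ck}$ along the axis of a cone. The next theorem replaces $Ck$ by the exact exponent.

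**Theorem 3.1.** *Let $0<\omega\le\pi/2$, $k\ge k_0>1$, and $a\in\mathscr M_k$ on $\Gamma_\omega\cap B_1$. Suppose that $u\in W^{1,2}(\Gamma_\omega\cap B_1)$ is continuous and nonnegative, that $\mathcal L_au\ge0$, and that $u\ge1$ for $1/2<r<1$. Then, with $C=C(n,\omega,k_0)$,*
$$u(r_0e_n)\ge e^{-Ck}\,r_0^{\,\alpha_n(k,\omega)},\qquad0<r_0\le1/4. \tag{3.2}$$

*Proof.* Replace $u$ in $\Gamma_\omega\cap B_{1/2}$ by the solution with the same boundary values. This Poisson modification is a smaller nonnegative supersolution. Then add a positive constant, which is sent to zero at the end. So we may assume that $\inf u>0$ and that $\mathcal L_au=0$ for $r<1/2$.

*Step 1. Choice of a power.* Let $q$ be the average of the two sides of the inequality (2.5), and put $\epsilon=q-1$. We claim that
$$c\le k\epsilon\le C,\qquad|A-qS\rho|\le1-c\quad\text{for all }\rho\in[\alpha/\beta,1]. \tag{3.3}$$
For each fixed $k$, we have $\epsilon>0$, $qS<A+1$, and
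$$qS\alpha/\beta>S/q>S^2/(A+1)=A-1.$$
Let $t=m/(4\kappa_n(\omega))$, which lies in $[0,1)$ by Proposition 2.2. As $k\to\infty$,
$$k\epsilon\to1+t,\qquad A-qS\to-\frac{1+t}2,\qquad A-qS\frac\alpha\beta\to\frac{3t-1}2 .$$
The last two limits lie in $(-1,1)$. Hence (3.3) follows by continuity in $k$.

*Step 2. A vector field with nonpositive divergence.* Put
$$X=\nabla\log u-E,\qquad Y=a\nabla\log u-F.$$
The condition $a\in\mathscr M_k$ gives $a^2+I\le2Aa$, and $a_*$ satisfies this with equality. Therefore
$$|F+Y|^2+|E+X|^2\le2A(E+X)\cdot(F+Y),\qquad|F|^2+|E|^2=2AE\cdot F .$$
By (2.7), $AE-F=-S\rho\tilde E$ and $AF-E=S\rho\tilde F$. Subtracting the two relations gives
$$|X|^2+|Y|^2-2AX\cdot Y\le2S\rho\,(\tilde F\cdot X-\tilde E\cdot Y).$$
Together with (3.3), this yields
$$\tilde F\cdot X-\tilde E\cdot Y+qX\cdot Y\ge\frac{|X|^2+|Y|^2-2(A-qS\rho)X\cdot Y}{2S\rho}\ge\frac ck|Y|^2. \tag{3.4}$$

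Since $u$ is a supersolution and $\nabla\cdot F+F\cdot E=0$,
$$\nabla\cdot Y+F\cdot X+E\cdot Y+X\cdot Y\le0.$$
This holds against all bounded nonnegative $W^{1,2}$ test functions with compact support. Let
$$\eta=UV=r^{-m}fg,\qquad w=(U/u)^\epsilon,\qquad Z=w\eta\big[Y-\epsilon^{-1}(F-\tilde F)\big].$$
Then $\nabla\eta=\eta(E+\tilde E)$ and $\nabla w=-\epsilon wX$. The field $\eta(F-\tilde F)=Va_*\nabla U-Ua_*\nabla V$ is divergence free. Consequently, by (3.4),
$$\nabla\cdot Z\le-w\eta\big[\tilde F\cdot X-\tilde E\cdot Y+qX\cdot Y\big]\le-\frac ck\,w\eta|Y|^2. \tag{3.5}$$

*Step 3. Integration.* Test (3.5) with $\chi^2$, where $\chi$ is Lipschitz with compact support in $\Gamma_\omega\cap B_1$. By (2.8),
$$\frac1\epsilon\int w\eta\,\frac jr\,\partial_r(\chi^2)\le\int w\eta\Big(2\chi Y\cdot\nabla\chi-\frac ck\chi^2|Y|^2\Big)\le Ck\int w\eta|\nabla\chi|^2 .$$
Since $k\epsilon\le C$, there is a $C_0$ independent of $k$ such that
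$$\int w\eta\,\frac jr\,\partial_r(\chi^2)\le C_0\int w\eta|\nabla\chi|^2. \tag{3.6}$$

Choose $\tau>0$, independent of $k$, with $C_0\tau\le\inf j$. Let $\chi=\chi(r)$ equal $(r/r_0)^\tau$ on $[0,r_0]$, equal $1$ on $[r_0,1/2]$, and equal $(3-4r)^+$ for $r\ge1/2$.

This function may be used in (3.6). Indeed, for fixed $k$ and $u$, the function $w$ is bounded and $fg=O((\omega-\theta)^2)$. Cutting $\chi$ off in an angular layer of width $\varepsilon$ along $\partial\Gamma_\omega$ therefore costs $O(\varepsilon)$, and cutting it off in $B_\varepsilon$ costs $O(\varepsilon^{2\tau})$.

For $r>1/2$ we have $w\le1$ and $\eta\le C$. Hence (3.6) gives
$$\int_{\Gamma_\omega\cap B_{r_0}}w\,fg\,(r/r_0)^{2\tau}\,r^{-n}\,dx\le C .$$
It follows that $w\le C$ at some point of the set $\{r_0/2\le r\le r_0,\ \theta\le\omega/2\}$. At that point,
$$u\ge C^{-1/\epsilon}U\ge e^{-Ck}r_0^\alpha.$$
A bounded number of applications of (3.1) in $\Gamma_\omega\cap B_{2r_0}$ carries this bound to $r_0e_n$. $\square$

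The following consequence is not needed later.

**Corollary 3.2.** *Let $k>1$, $0<\omega\le\pi/2$ and $a\in\mathscr M_k$. Every positive continuous weak supersolution $u$ in $\Gamma_\omega\cap B_1$ satisfies*
$$\liminf_{r\to0}\,r^{-\alpha_n(k,\omega)}u(re_n)>0.$$
*For $a=a_*$ and $u=U$, this fails with any smaller exponent.*

*Proof.* Let $u_0$ be the solution in $\Gamma_\omega\cap B_{1/2}$ with boundary values $(4r-1)^+$, extended by $1$. It satisfies the hypotheses of Theorem 3.1. By the boundary Harnack principle [7], two positive solutions that vanish on the boundary of a Lipschitz domain near a point are comparable near that point. So, near the origin, $u_0$ is comparable to the Green function of $\Gamma_\omega\cap B_1$ with a fixed pole. By the maximum principle, $u$ dominates a positive multiple of this Green function away from the pole. The last assertion holds because $U(re_n)=r^\alpha$. $\square$

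## 4. A Lower Bound for Problem (G)

Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. Call $\omega\in(0,\pi/2)$ *admissible* for $\Omega$ if there are $R>0$ and a compact set $D\subset\Omega$ with the following property. Each $x\in\Omega\setminus D$ lies on the axis of a congruent copy $T\subset\Omega$ of $\Gamma_\omega\cap B_R$, with vertex $p\in\partial\Omega$, such that
$$|x-p|\le R/4,\qquad T\setminus B_{R/2}(p)\subset D.$$
Enlarging $D$, we may assume that it is the closure of its interior.

If $\partial\Omega$ is locally a graph with Lipschitz constant less than $\cot\omega$, then $\omega$ is admissible: take $p$ vertically below $x$ in one of finitely many charts. So every bounded Lipschitz domain has an admissible angle, and for a $C^1$ domain every $\omega<\pi/2$ is admissible.

In this section $\omega$ is admissible, $k\ge2$, $\alpha=\alpha_n(k,\omega)$, and constants depend on $\Omega$ and $\omega$. Let $G=\mathcal L_a^{-1}$ be the Dirichlet solution operator. The next inequality is of Morel–Oswald type (see [6, 23]), with $d^\alpha$ in place of $d$.

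**Proposition 4.1.** *For $a\in\mathscr M_k$ and bounded $\phi\ge0$,*
$$G\phi(x)\ge e^{-Ck}d(x)^\alpha\int_\Omega d^\alpha\phi,\qquad x\in\Omega .$$

*Proof.* We first show that
$$\min_DG\phi\ge e^{-Ck}\int_D\phi. \tag{4.1}$$
Cover $D$ by finitely many balls $B$ with $5B\subset\Omega$. By linearity and positivity of $G$, we may assume that $\phi$ vanishes outside one such $B$. Then $u=G\phi$ is a nonnegative solution in the connected set $\Omega\setminus\overline B$. Let $M$ be its maximum on the compact set $D'=(D\cup\overline{4B})\setminus2B$.

Take a cut-off $\zeta$ that equals $1$ on $\frac52B$ and is supported in $3B$. Caccioppoli's inequality in $4B\setminus2B$ gives
$$\int\phi=\int a\nabla u\cdot\nabla\zeta\le CkM.$$
By (3.1), $u\ge e^{-Ck}M$ on $D'$. The minimum principle extends this to $2B$, which proves (4.1).

Next, Theorem 3.1 in the cones $T$, together with $|x-p|\ge d(x)$ and $\alpha\le Ck$, gives
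$$G\phi\ge e^{-Ck}d^\alpha\min_DG\phi\quad\text{in }\Omega. \tag{4.2}$$
Let $\psi\ge0$ be bounded and supported in $D$. Applying (4.1) and (4.2) to $\psi$, we get
$$\int\psi\,G\phi=\int\phi\,G\psi\ge e^{-Ck}\int_D\psi\int_\Omega d^\alpha\phi .$$
Hence $\min_DG\phi\ge e^{-Ck}\int d^\alpha\phi$. Inserting this in (4.2) finishes the proof. $\square$

The idea of deriving a gap from a lower bound on a positive kernel is classical [13]. The version below uses the kernel bound only once, which is needed for the sharp constant.

**Theorem 4.2.** *For $k\ge2$,*
$$\gamma(\mathscr M_k)\ge e^{-Ck}k^{-2\alpha_n(k,\omega)},\qquad L_k\le\frac{Ck^4}{\gamma(\mathscr M_k)} .$$

*Proof.* For $a\in\mathscr M_k$ we have $c/k\le\lambda_1<\lambda_2\le Ck$. Let $\phi_\pm$ be the positive and negative parts of a second eigenfunction, each normalized in $L^2$. They are bounded and satisfy $\mathcal E_a(\phi_\pm)=\lambda_2$. Thus $\|\nabla\phi_\pm\|_2\le Ck$.

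Hardy's inequality $\|\phi/d\|_2\le C\|\nabla\phi\|_2$ holds on $W^{1,2}_0$ of a Lipschitz domain [20]. For a small $c>0$ it gives $\int_{\{d\ge c/k\}}\phi_\pm^2\ge1/2$. Sobolev's inequality gives $\|\phi_\pm\|_p\le Ck$ for some $p=p(n)>2$. By Hölder's inequality, $\int_{\{d\ge c/k\}}\phi_\pm\ge k^{-C}$. Therefore
$$\int d^\alpha\phi_\pm\ge e^{-Ck}k^{-\alpha}.$$

The Cauchy–Schwarz inequality for $\mathcal E_a$ gives $1\le\mathcal E_a(\phi_\pm)\int\phi_\pm G\phi_\pm$. Since $\|\phi_++\phi_-\|_2^2=2$, Proposition 4.1 yields
$$\frac1{\lambda_1}\ge\frac12\int(\phi_++\phi_-)\,G(\phi_++\phi_-)\ge\frac1{\lambda_2}+\int\phi_-G\phi_+\ge\frac1{\lambda_2}+e^{-Ck}k^{-2\alpha}.$$
Multiplying by $\lambda_1\lambda_2\ge ck^{-2}$ proves the first claim.

For the second, let $a,b\in\mathscr M_k$ with $\lambda_1(b)\le\lambda_1(a)$. Write $y_b=ty_a+y^\perp$, where $y^\perp$ is orthogonal to $y_a$ in $L^2$ and $0\le t\le1$. Testing the equation of $y_b$ with $y^\perp$ gives
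$$\Big(1-\frac{\lambda_1(a)}{\lambda_2(a)}\Big)\mathcal E_a(y^\perp)\le\mathcal E_a(y^\perp)-\lambda_1(b)\|y^\perp\|_2^2=\int(a-b)\nabla y_b\cdot\nabla y^\perp .$$
Hence $\|\nabla y^\perp\|_2\le Ck^3\|a-b\|_\infty/\gamma(\mathscr M_k)$. It remains to note that $1-t\le\|y^\perp\|_2$ and $\|y_a\|_{W^{1,2}}\le Ck$. $\square$

## 5. Two Pockets at the Boundary

We now state the main result.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with admissible angle $\omega$. As $k\to\infty$, the lower and upper limits of*
$$\frac{\log(1/\gamma(\mathscr M_k))}{2k\log k}\qquad\text{and}\qquad\frac{\log L_k}{2k\log k}$$
*lie in $[\kappa_n,\kappa_n(\omega)]$. If $\Omega$ is of class $C^1$, both quotients converge to $\kappa_n$.*

It remains to construct the examples. We do this in a form that also serves for Section 6.

### 5.1. Barriers

Let $\mathbb H=\Gamma_{\pi/2}$ be the upper half-space.

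**Definition 5.2.** A *barrier of rate $\kappa>0$* is a family of triples $(a_*,\psi,W)$, indexed by large $k$. Here $a_*\in\mathscr M_k$ on $\mathbb H$, the function $\psi$ is locally Lipschitz on $\overline{\mathbb H}\setminus\{0\}$, and:

(i) $\int W\phi^2\le\mathcal E_{a_*}(\phi)$ for all $\phi\in C_0^\infty(\mathbb H)$;

(ii) $W\ge a_*\nabla\psi\cdot\nabla\psi$ and $W\ge ck/r^2$;

(iii) $|\psi-\bar\alpha_k\log r|\le Ck$ for numbers $\bar\alpha_k$ with $\bar\alpha_k/k\to\kappa$.

**Lemma 5.3.** *The matrix (2.6) with $\omega=\pi/2$ belongs to a barrier of rate $\kappa_n$.*

*Proof.* We use the supersolution construction of Hardy weights (see [8]). Let $\psi=\frac12\log(U/V)$ and
$$W=a_*\nabla\psi\cdot\nabla\psi=\tfrac14(F-\tilde F)\cdot(E-\tilde E)=\frac{(\alpha+\beta)j}{4r^2}.$$
Since $U$ and $V$ are solutions, $\mathcal L_{a_*}\sqrt{UV}=W\sqrt{UV}$. Testing this equation with $\phi^2/\sqrt{UV}$ gives (i). Proposition 2.3 gives (ii), and it gives (iii) with $\bar\alpha_k=(\alpha+\beta)/2$. $\square$

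### 5.2. The construction

Fix a barrier of rate $\kappa$. Choose $p_1,p_2\in\partial\Omega$ with $|p_1-p_2|=\operatorname{diam}\Omega$, and put $r_i=|x-p_i|$. Then $\Omega$ lies in each of the half-spaces $\{(x-p_i)\cdot(p_{3-i}-p_i)>0\}$. Move the barrier to the $i$-th half-space by a rigid motion taking $0$ to $p_i$, and call the result $(a_*^i,\psi_i,W_i)$.

Fix $0<R<\frac14\operatorname{diam}\Omega$ and $0<b\le1$. Put
$$\Omega_i=\Omega\cap B_R(p_i),\qquad\Omega_0=\Omega\setminus(\Omega_1\cup\Omega_2),\qquad\ell=\frac{\log k}k,\qquad\Lambda=\frac k{\log k}.$$
For $\sigma_0\in[bk,k]$ and $\sigma_1,\sigma_2\in[k^{-1},k]$, define
$$a=\begin{cases}\sigma_iI&\text{if }r_i<\ell,\quad i=1,2,\\ a_*^i&\text{if }\ell\le r_i<R,\quad i=1,2,\\ \sigma_0I&\text{in }\Omega_0.\end{cases} \tag{5.1}$$
Let $a^0$ be the same coefficient without the pockets, so that $a^0=a_*^i$ on all of $\Omega_i$. The estimates below are uniform in $\sigma_0$.

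**Lemma 5.4.** *For $\phi\in W_0^{1,2}(\Omega)$,*
$$k\int_\Omega(1+r_1^{-2}+r_2^{-2})\phi^2\le C\mathcal E_{a^0}(\phi). \tag{5.2}$$
*For each $t\in(0,1)$ there is an $R'\in(0,R/2)$, independent of $k$ and $\phi$, such that*
$$t\sum_{i=1}^2\int_{\{r_i<R'\}}W_i\phi^2\le\mathcal E_{a^0}(\phi). \tag{5.3}$$

*Proof.* Fix a unit vector $e\perp p_2-p_1$. From each point of $\Omega_0$, both $r_1$ and $r_2$ increase along one of the two rays in the directions $\pm e$. Extend $\phi$ by zero and integrate along these rays. This gives
$$\int_{\Omega_0}\phi^2\le C\int_{\Omega_0}|\nabla\phi|^2\le Ck^{-1}\mathcal E_{a^0}(\phi).$$
Apply (i) to the product of $\phi$ and a cut-off that equals $1$ for $r_i\le R$ and vanishes for $r_i\ge2R$. We obtain
$$ck\int_{\Omega_i}r_i^{-2}\phi^2\le\mathcal E_{a^0}(\phi)+Ck\int_{\Omega_0}\big(|\nabla\phi|^2+\phi^2\big)\le C\mathcal E_{a^0}(\phi).$$
This proves (5.2).

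Now let $\zeta_i=\min\{1,\log^+(R/r_i)/\log(R/R')\}$. These two functions have disjoint supports. By (i), the triangle inequality and (5.2),
$$\Big(\sum_i\int_{\{r_i<R'\}}W_i\phi^2\Big)^{1/2}\le\mathcal E_{a^0}\big((\zeta_1+\zeta_2)\phi\big)^{1/2}\le\Big(1+\frac C{\log(R/R')}\Big)\mathcal E_{a^0}(\phi)^{1/2}.$$
Taking $R'$ small gives (5.3). $\square$

The next lemma is an estimate of Agmon type [1]. It uses the identity
$$\mathcal E_a(\chi y_a)=\lambda_1(a)\|\chi y_a\|_2^2+\int y_a^2\,a\nabla\chi\cdot\nabla\chi, \tag{5.4}$$
valid for every Lipschitz function $\chi$.

**Lemma 5.5.** *Fix $t\in(0,1)$, let $R'$ be as in (5.3), and put $\varepsilon_k=k^{-2t^2\kappa k}$. For large $k$, every $a$ of the form (5.1) with $\lambda_1(a)\le\Lambda$ satisfies*
$$\int_{\{r_1,r_2\ge R'\}}y_a^2\le\varepsilon_k .$$

*Proof.* By (iii), there are numbers $T_0$ and
$$T=\bar\alpha_k\log\frac{R'}{2\ell}-Ck=(\kappa+o(1))\,k\log k$$
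such that $\psi_i\le T_0$ for $r_i\le2\ell$, and $\psi_i\ge T_0+T$ for $r_i\ge R'$. Let
$$\Psi=t\min\{T,(\psi_1-T_0)^+,(\psi_2-T_0)^+\}.$$
Let $\zeta$ vanish where $\min_ir_i\le\ell$ and equal $1$ where $\min_ir_i\ge2\ell$, with $|\nabla\zeta|\le1/\ell$.

The function $\phi=\zeta e^\Psi y_a$ vanishes in the pockets, so $\mathcal E_a(\phi)=\mathcal E_{a^0}(\phi)$. Also, $\Psi=0$ where $\nabla\zeta\ne0$. Hence (5.4), (ii) and (5.3) give
$$\mathcal E_{a^0}(\phi)\le\Lambda\|\phi\|_2^2+k\ell^{-2}+t^2\sum_i\int_{\{r_i<R'\}}W_i\phi^2\le\Lambda\|\phi\|_2^2+k^3+t\,\mathcal E_{a^0}(\phi).$$
Since $\Lambda=o(k)$, it follows from (5.2) that $\|\phi\|_2^2\le k^3$ for large $k$. On $\{r_1,r_2\ge R'\}$ we have $\phi=e^{tT}y_a$. Finally, $k^3e^{-2tT}\le\varepsilon_k$ for large $k$. $\square$

We now tune the two pockets to the same eigenvalue and then detune them slightly. This mechanism is familiar from double-well Schrödinger operators [12, 15, 22].

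**Proposition 5.6.** *For large $k$ there are $\sigma_1,\sigma_2$, independent of $\sigma_0$, for which the coefficient (5.1) satisfies*
$$\lambda_2(a)-\lambda_1(a)\le k^{-(2\kappa-o(1))k}.$$
*There are also $a',a''\in\mathscr M_k$ with*
$$\|a'-a''\|_\infty\le k^{-(2\kappa-o(1))k},\qquad\|y_{a'}-y_{a''}\|_2\to\sqrt2 .$$

*Proof.* Let $\Lambda_i(\sigma)$ be the lowest Dirichlet eigenvalue of $\mathcal L_a$ on $\Omega_i$ when $\sigma_i=\sigma$. It does not depend on the other two parameters. As an infimum of affine functions of $\sigma>0$, it is concave and continuous.

By (5.2), $\Lambda_i(k)\ge ck$. Since $\Omega$ is Lipschitz, $\Omega\cap B_\ell(p_i)$ contains a ball of radius $c\ell$. Hence $\Lambda_i(2/k)\le Ck/(\log k)^2$. For large $k$ we can therefore choose $\sigma_i\in(2/k,k)$ with $\Lambda_i(\sigma_i)=\Lambda$. Concavity gives
$$\Lambda_i(\sigma_i-\delta)\le\Lambda-\delta\,\frac{\Lambda_i(k)-\Lambda}{k-\sigma_i}\le\Lambda-c\delta,\qquad0\le\delta\le1/k. \tag{5.5}$$

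The minimizers on $\Omega_1$ and $\Omega_2$ have disjoint supports, so $\lambda_2(a)\le\Lambda$ by the min-max principle. Fix $t\in(0,1)$, and let $\chi_i$ be a cut-off that equals $1$ for $r_i\le R/2$ and vanishes for $r_i\ge R$. By (5.4) and Lemma 5.5,
$$\big(\Lambda-\lambda_1(a)\big)\|\chi_iy_a\|_2^2\le Ck\varepsilon_k. \tag{5.6}$$
Since $\|\chi_1y_a\|_2^2+\|\chi_2y_a\|_2^2\ge1-\varepsilon_k$, we get $\lambda_2(a)-\lambda_1(a)\le Ck\varepsilon_k$.

Let $\delta=k^2\varepsilon_k$. Obtain $a'$ from $a$ by lowering $\sigma_1$ by $\delta$, and $a''$ by lowering $\sigma_2$ by $\delta$. By (5.5), $\lambda_1(a')\le\Lambda-c\delta$. Since $a'=a$ on $\Omega_2$, inequality (5.6) with $i=2$ also holds for $a'$. It gives $\|\chi_2y_{a'}\|_2^2\le C/k$. Together with Lemma 5.5, this shows that $\int_{\Omega_1}y_{a'}^2\to1$. Likewise $\int_{\Omega_2}y_{a''}^2\to1$.

Thus $\|y_{a'}-y_{a''}\|_2\to\sqrt2$, while $\|a'-a''\|_\infty=\delta$. Both claims follow on letting $t\to1$ slowly as $k\to\infty$. $\square$

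*Proof of Theorem 5.1.* By Lemma 5.3 and Proposition 5.6, both lower limits are at least $\kappa_n$. By Theorem 4.2, both upper limits are at most $\kappa_n(\omega)$. For a $C^1$ domain, let $\omega\to\pi/2$. $\square$

## 6. Mixtures of Two Isotropic Materials

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^1$ domain, and let $0<v<1$. As $k\to\infty$, the lower and upper limits of*
$$\frac{\log(1/\gamma(\mathscr A_k(v)))}{2k\log k}$$
*lie in $[\kappa_n/2,\kappa_n]$. If $n=2$, the quotient converges to $2/\pi$.*

We recall three facts about $H$-convergence from [2, Chapters 1 and 2]. Let $\mathcal G_\vartheta$ be the set of effective matrices of mixtures of $kI$ and $k^{-1}I$ in proportions $\vartheta$ and $1-\vartheta$.

(a) **Laminates and coated spheres.** The set $\mathcal G_\vartheta$ contains the simple laminate with any normal. Its eigenvalue is $(k-2S\vartheta)^{-1}$ along the normal and $k^{-1}+2S\vartheta$ on the orthogonal complement. The set also contains the Hashin–Shtrikman matrix $\mu(\vartheta)I$ [11], where
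$$\frac1{\mu(\vartheta)+(n-1)k}=\frac\vartheta{nk}+\frac{1-\vartheta}{k^{-1}+(n-1)k}.$$
In particular, $\mu$ maps $[0,1]$ onto $[k^{-1},k]$, and $\mu(\vartheta)\ge k\vartheta/2$.

(b) **Local character.** Suppose that $a$ and $\vartheta$ are measurable and $a(x)\in\mathcal G_{\vartheta(x)}$ a.e. Then $a$ is an $H$-limit of coefficients $k^{-1}I+2S\chi_{O_l}I$ with $\chi_{O_l}\to\vartheta$ weakly$^*$.

(c) **Eigenvalues.** Each Dirichlet eigenvalue is continuous under $H$-convergence.

Changing $O_l$ on sets whose measure tends to zero does not change the $H$-limit [17, Lemmas 4.6 and 4.7]. So if $\int_\Omega\vartheta=v|\Omega|$ in (b), then
$$\gamma(\mathscr A_k(v))\le\lambda_2(a)-\lambda_1(a). \tag{6.1}$$

**Lemma 6.2.** *There is a barrier of rate $\kappa_n/2$ whose matrix is a simple laminate at every point. For $n=2$, there is such a barrier of rate $2/\pi$.*

*Proof.* The laminate with $\vartheta=1/2$ has the eigenvalue $A^{-1}$ along its normal and $A$ on the complement. So the first claim is Lemma 5.3 with $A\sim k/2$ in place of $k$.

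Let $n=2$ and $\omega=\pi/2$. Take the laminate with normal $e_r$ and proportion $\vartheta=\theta/\omega$. Its radial and angular eigenvalues satisfy
$$a_r\le\frac\omega{2S(\omega-\theta)},\qquad a_\theta\ge\frac{2S\theta}\omega .$$
If $\phi(\theta)$ vanishes near $\omega$, an integration by parts gives
$$\int_0^\omega\Big(\theta\phi'^2-\frac{\phi^2}{\omega-\theta}\Big)d\theta=\int_0^\omega\theta\Big(\phi'+\frac\phi{\omega-\theta}\Big)^2d\theta\ge0 .$$
Apply this on the two halves of each semicircle $r=\text{const}$. Then (i)–(iii) hold with
$$W=\frac{2S}{\omega(\omega-\theta)r^2},\qquad\psi=\frac{2S}\omega\log r.$$
The rate is $\lim2S/(\omega k)=2/\pi$. $\square$

For scalar coefficients in the plane, Theorem 3.1 can be improved to match this rate.

**Lemma 6.3.** *In Theorem 3.1, let $n=2$, $a=\sigma(x)I$ and $0<\omega'<\omega$. Then (3.2) holds with the exponent $(2A+2)/\omega'$ and with $C=C(\omega,\omega')$.*

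*Proof.* As before, assume that $\inf u>0$ and that $u$ is a solution for $r<1/2$. Use the conformal coordinates $(t,\theta)$, where $t=\log r$ and $\theta$ is now the signed angle. The equation keeps its form in these coordinates.

Put $w=\log u$ and $\phi=\chi(t)(\omega'-|\theta|)^+$. Here $\chi$ equals $1$ on $[\log r_0,\log\frac12]$, vanishes outside $[\log\frac{r_0}2,\log\frac34]$, and is linear on the two remaining intervals. Testing with $\phi^2/u$ gives
$$\int\sigma|\phi\nabla w-\nabla\phi|^2\le\int\sigma|\nabla\phi|^2 .$$
Pointwise,
$$2\phi|\nabla\phi||\nabla w|\le\sigma|\phi\nabla w-\nabla\phi|^2+(2+\sigma^{-1})|\nabla\phi|^2.$$
Since $\sigma+\sigma^{-1}\le2A$, it follows that
$$2\int\phi|\nabla\phi||\nabla w|\le(2A+2)\int|\nabla\phi|^2\le(2A+2)\Big(2\omega'\log\frac1{r_0}+C\Big).$$

We have $|\nabla\phi|\ge\chi$ for $|\theta|<\omega'$, and $w\ge0$ for $r>1/2$. So the left side is at least
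$$2\int\chi^2(\omega'-|\theta|)^+\partial_tw=-2\int(\chi^2)'(\omega'-|\theta|)^+w\ge-2\omega'^2\,\bar w .$$
Here $\bar w$ is a weighted average of $w$ over $\{r_0/2<r<r_0,\ |\theta|<\omega'\}$. Thus $u\ge e^{-Ck}r_0^{(2A+2)/\omega'}$ at some point of this set. Since $\omega'<\omega$, inequality (3.1) carries the bound to $r_0e_2$. $\square$

*Proof of Theorem 6.1.* The upper limit is at most $\kappa_n$, because $\mathscr A_k(v)\subset\mathscr M_k$.

The proofs of Proposition 4.1 and of the gap bound in Theorem 4.2 use only two properties of $\alpha$: inequality (3.2) for the given coefficient, and $\alpha\le Ck$. So for $n=2$, Lemma 6.3 bounds the upper limit by $1/\omega'$ for every $\omega'<\pi/2$, and hence by $2/\pi$.

For the lower limits, use the barriers of Lemma 6.2 in (5.1). Take $b=v/4$, and take $R$ so small that
$$|\Omega_1\cup\Omega_2|\le\tfrac12\min\{v,1-v\}\,|\Omega|.$$
Choose $\sigma_1,\sigma_2$ by Proposition 5.6. By (a), we have $a(x)\in\mathcal G_{\vartheta(x)}$ on $\Omega_1\cup\Omega_2$ for a measurable $\vartheta$.

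Extend $\vartheta$ to $\Omega_0$ by the constant $\vartheta_0$ for which $\int_\Omega\vartheta=v|\Omega|$. The choice of $R$ gives $\vartheta_0\in[v/2,1]$, so we may take $\sigma_0=\mu(\vartheta_0)\in[bk,k]$. Now (6.1) and Proposition 5.6 give the lower limits $\kappa_n/2$ and $2/\pi$. $\square$

## 7. Concluding Remarks

The estimates (1.1) and (1.2) hold at every fixed contrast $K$. However, on every bounded Lipschitz domain of dimension at least two, their constants deteriorate at least as fast as $K^{(\kappa_n-o(1))\sqrt K}$. On $C^1$ domains this is the exact rate for the gap, and for the Lipschitz constant from $L^\infty$ to $W^{1,2}$. It is worse than the rate $e^{C\sqrt K}$ of the interior Harnack inequality, and the examples show that the loss already occurs in a ball.

Three questions are not settled here. For two isotropic materials in dimension $n\ge3$, the constant is determined only up to a factor of $2$. For domains with corners, we have only the bounds $\kappa_n$ and $\kappa_n(\omega)$. For (1.2) with $q<\infty$, we have proved the lower bound on the constant but no matching upper bound.
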